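# Almost sure collapse of deep ReLU networks trained by AdamW on arbitrary classification data, and a sharp threshold for learning rates and mini-batch sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam is known not to converge when the learning rates do not vanish and the gradients are noisy. This leaves open whether the trained network suffers, and what happens when the data can be classified without error. We answer both questions for AdamW, that is, Adam with decoupled weight decay. Consider any ReLU network with at least two hidden layers, any initialization, and any classification problem with bounded inputs in which every class occurs. No label noise is assumed. If the mini-batch sizes $J_n$ and the learning rates $\gamma_n$ satisfy $J_n/\gamma_n=o(\log n)$, then almost surely the network returns infinitely often arbitrarily close to a constant function. If the learning rates also stay above an explicit multiple of the regularization parameter $\varepsilon$, as they do for the default hyperparameters, then the collapse is permanent: almost surely all parameters except the output bias tend to zero exponentially fast. The result extends to general architectures below the last two hidden layers and to non-stationary data. It fails if $o(\log n)$ is replaced by $O(\log n)$, and permanence fails with one hidden layer.

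## 1 Introduction

Deep artificial neural networks (ANNs) are commonly trained by the Adam optimizer [13] or by its variant AdamW [14]. Both rescale their steps adaptively, and one may hope that this makes a decay of the learning rates unnecessary. Dereich, Graeber, and Jentzen [6] showed that it does not. For smooth ANNs with the squared loss they proved that Adam has no mean square limit if $\limsup_n\gamma_n^2/J_n>0$ and the optimal risk is positive [6, Theorem 1.3].

That theorem concerns the parameters. It is compatible with the reassuring picture, valid for stochastic gradient descent (SGD) on strongly convex problems [7], that the iterates fluctuate forever around a good solution. It also says nothing about data that can be fitted without error, where constant learning rates can succeed [16]. We show that for deep ReLU classifiers trained by AdamW the reassuring picture is wrong for *every* data distribution with bounded inputs in which all classes occur.

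### 1.1 Collapse of AdamW in the training of deep ANNs

Throughout, $\|\cdot\|$ is the maximum norm, $x^\pm=\max\{\pm x,0\}$, and $e_y$ is the $y$-th unit vector. Squares, roots, and quotients of vectors are taken componentwise.

**Theorem 1.1 (Collapse of AdamW).** *Let $L\ge3$ and $l_0,\dots,l_L\in\mathbb N$ with $K=l_L\ge2$. For $\theta=(W_1,B_1,\dots,W_L,B_L)$ with $W_k\in\mathbb R^{l_k\times l_{k-1}}$ and $B_k\in\mathbb R^{l_k}$, let*
$$\mathcal N^\theta(x)=B_L+W_L\big(\cdots(B_2+W_2(B_1+W_1x)^+)^+\cdots\big)^+,\qquad \ell(\theta,x,y)=-\log\operatorname{softmax}_y(\mathcal N^\theta(x)).$$
*Let $g(\theta,x,y)$ be the gradient of $\ell$ computed by backpropagation, with $\mathbf 1_{(0,\infty)}$ as the derivative of the ReLU function.*

*Let $(X_{n,j},Y_{n,j})$, $n,j\in\mathbb N$, be i.i.d., with bounded inputs in $\mathbb R^{l_0}$ and labels in $\{1,\dots,K\}$. Assume that every label has positive probability.*

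*Let $\alpha\in[0,1)$, $\beta\in(\alpha^2,1)$, $\varepsilon,\lambda>0$, $J_n\in\mathbb N$, and $0<\gamma_n\le\frac{1-\alpha}{2\lambda}$. Let $\Theta_0=\xi$ be an arbitrary parameter vector, let $M_0=V_0=0$, and let*
$$G_n=\frac1{J_n}\sum_{j=1}^{J_n}g(\Theta_{n-1},X_{n,j},Y_{n,j}),\qquad M_n=\alpha M_{n-1}+(1-\alpha)G_n,\qquad V_n=\beta V_{n-1}+(1-\beta)G_n^2,\tag{1}$$
$$\Theta_n=(1-\lambda\gamma_n)\Theta_{n-1}-\gamma_n\,\frac{(1-\alpha^n)^{-1}M_n}{\varepsilon+[(1-\beta^n)^{-1}V_n]^{1/2}}.\tag{2}$$
*Assume that*
$$\lim_{n\to\infty}\frac{J_n}{\gamma_n\log n}=0.\tag{3}$$
*Write $\Theta_n^\circ$ for $\Theta_n$ without the output bias $B_L$, write $\mathcal R(\theta)=\mathbb E[\ell(\theta,X_{1,1},Y_{1,1})]$, and let $\mathcal H$ be the entropy of $Y_{1,1}$. Then the following hold.*

*(i) Almost surely $\liminf_n\|\Theta_n^\circ\|=0$ and $\limsup_n\mathcal R(\Theta_n)\ge\mathcal H$.*

*(ii) If in addition*
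$$\liminf_{n\to\infty}\gamma_n>\varepsilon K\,\frac{1+\alpha}{1-\alpha},\tag{4}$$
*then almost surely $\limsup_n\frac1n\log\|\Theta_n^\circ\|<0$ and $\liminf_n\mathcal R(\Theta_n)\ge\mathcal H$.*

The number $\mathcal H$ is the risk of the best predictor that ignores its input. Item (ii) therefore says that training ends by erasing everything the network has learned about the inputs. This holds even for a finite, linearly separable data set and an initial network that classifies it perfectly.

The PyTorch defaults $\gamma_n=10^{-3}$, $\alpha=0.9$, $\beta=0.999$, $\varepsilon=10^{-8}$, $\lambda=10^{-2}$ satisfy all assumptions for every fixed mini-batch size and every $K\le5000$. Condition (4) does not involve the depth, the hidden widths, or the distribution of the data. Item (i) also covers learning rates that vanish slowly, such as $\gamma_n\asymp(\log n)^{-1/2}$ with a fixed mini-batch size.

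Theorem 1.1 follows from Proposition 3.3 and Theorem 4.7 below. These allow much more general architectures, and they require no independence of the data.

### 1.2 Sharpness and the time scale of the collapse

The second main result shows that (3) has the correct form. It also shows that the collapse can take a very long time.

**Theorem 1.2 (Sharpness).** *Let $\alpha\in[0,1)$, $\beta\in(\alpha^2,1)$, and $\lambda>0$. There exist $\bar x>0$, $\mathfrak c\in(0,\frac{1-\alpha}{2\lambda}]$, and an initial value $\xi$ for the architecture $(l_0,l_1,l_2,l_3)=(1,2,2,2)$ with the following property.*

*Run (1)–(2) with $\varepsilon\in(0,1]$, $\gamma_n\in(0,\mathfrak c]$, and $J_n\ge1/\mathfrak c$ on i.i.d. data distributed uniformly on $\{(\bar x,1),(-\bar x,2)\}$. Let $\tau$ be the first $n$ at which, for one of the two data points, the correct logit minus the other logit is less than $1$. Then the following hold.*

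*(i) For all $N\in\mathbb N_0$ we have $\mathbb P(\tau\le N)\le\sum_{n=1}^N\exp(-\mathfrak cJ_n/\gamma_n)$.*

*(ii) If $\gamma_n=\gamma$ and $J_n=J$ are constant, then $\frac12\exp(\mathfrak cJ/\gamma)\le\mathbb E[\tau]\le\exp(CJ/\gamma)$, where $C$ depends only on $\alpha,\beta,\lambda,\varepsilon$.*

If $J_n/\gamma_n\ge3\mathfrak c^{-1}\log(n+1)$, then item (i) gives $\mathbb P(\tau=\infty)\ge3/4$. For small $\varepsilon$ this is compatible with (4). Hence neither part of Theorem 1.1 survives if (3) is weakened to $J_n/\gamma_n=O(\log n)$. Proposition 5.1 shows that the assumption $L\ge3$ cannot be dropped from Theorem 1.1(ii).

We do not know whether (4) is necessary. Our proofs use that weight decay acts on all parameters, and they do not cover $\lambda=0$ or sampling without replacement.

### 1.3 Literature review

Besides [6], failures of Adam on convex problems are established in [5, 17], and error bounds for decaying learning rates in [4, 5]. Residence near an equilibrium and eventual escape from it are studied for AdamW in [20].

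Inactive ReLU neurons are used in [2, 8, 15] to prove that training can fail. In those works the damage is caused by the random initialization. Here it is caused by the training, from every initial value and with probability one.

The closest earlier result is due to Wang and Jacot [18]. They consider SGD for $L^2$-regularized deep *linear* networks in matrix completion. They show that neighbourhoods of low-rank solutions are absorbing, and that those of rank one are reached almost surely. They also raise the question of nonlinear networks. We take from them the idea of letting weight decay act during a long atypical run of samples. The runs needed here are different, and the origin need not have an absorbing neighbourhood, so permanence requires a separate argument.

Attraction to simpler subnetworks by gradient noise is analysed in [1]. Neuron death under pure label noise is proved for special shallow models in [3]. Experiments and simplified models of neuron death appear in [10], and its connection with loss of plasticity is discussed in [9, 12]. The logarithm in (3) is reminiscent of the cooling schedules of simulated annealing [11].

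### 1.4 Structure of this article

Section 2 introduces the general setting and proves pathwise estimates. Section 3 shows that the order in which the classes appear can steer all hidden parameters to zero, whatever the inputs are. Section 4 shows that a neuron which starts to grow back can be switched off forever, and deduces permanent collapse. Section 5 proves Theorems 1.1 and 1.2 and treats one hidden layer.

## 2 Pathwise estimates for AdamW

In this section we isolate the properties of the network and of the data that we need. We then prove three estimates that hold for every sequence of samples.

### 2.1 Mathematical description of the training process

**Setting 2.1.** Let $K\ge2$ and $l,m,\mathfrak p\in\mathbb N$, and let $\mathcal X$ be a measurable space. The parameter is $\theta=(\psi,(w_k,b_k,a_k)_{k=1}^l,c)$, where $\psi\in\mathbb R^{\mathfrak p}$, $w_k\in\mathbb R^m$, $b_k\in\mathbb R$, and $a_k,c\in\mathbb R^K$. We call $(w_k,b_k,a_k)$ *neuron $k$*.

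Let $h\colon\mathbb R^{\mathfrak p}\times\mathcal X\to[0,\infty)^m$ and $D\colon\mathbb R^{\mathfrak p}\times\mathcal X\to\mathbb R^{\mathfrak p\times m}$ be measurable. Assume that for every $R$ there is $C_R$ such that
$$\|h(\psi,x)\|\le C_R\|\psi\|\quad\text{and}\quad\|D(\psi,x)\|\le C_R\qquad\text{for all }\|\psi\|\le R,\ x\in\mathcal X.\tag{5}$$
For an input $x$ and a label $y\in\{1,\dots,K\}$ put
$$z_k=b_k+\langle w_k,h(\psi,x)\rangle,\qquad \mathcal N^\theta(x)=c+\sum_{k=1}^lz_k^+a_k,$$
$$r=\operatorname{softmax}(\mathcal N^\theta(x))-e_y,\qquad \Delta_k=\mathbf 1_{\{z_k>0\}}\langle r,a_k\rangle.$$
Let $g(\theta,x,y)$ have the components
$$g^c=r,\qquad g^{a_k}=z_k^+r,\qquad g^{b_k}=\Delta_k,\qquad g^{w_k}=\Delta_kh(\psi,x),\qquad g^\psi=\sum_{k=1}^l\Delta_kD(\psi,x)w_k.\tag{6}$$

Let $\alpha,\beta,\varepsilon,\lambda,(\gamma_n),(J_n),\xi$ be as in Theorem 1.1, without assuming (3) or (4). Let $(\mathcal F_n)$ be a filtration for which the $n$-th batch $(X_{n,j},Y_{n,j})_{j\le J_n}$ is $\mathcal F_n$-measurable. Assume that there is $\pi\in(0,1)$ such that for all $n$ and $y$,
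$$\mathbb P(Y_{n,1}=\dots=Y_{n,J_n}=y\mid\mathcal F_{n-1})\ge\pi^{J_n}.\tag{7}$$
Define $\Theta,M,V$ by (1)–(2).

In applications $D$ is the transposed Jacobian of $h$, and (6) is the backpropagation formula. We use no relation between $D$ and $h$. Condition (7) places no restriction on the inputs, and it allows the task to change over time.

Setting 2.1 is in force in Sections 2–4. We write $b_k(n)$ and so on for the components of $\Theta_n$, and we put
$$\bar\gamma=\frac{1-\alpha}{2\lambda},\qquad q_n=1-\lambda\gamma_n\ge\frac{1+\alpha}2,\qquad t(n,n')=\sum_{j=n+1}^{n'}\gamma_j,\qquad\rho(n,n')=\prod_{j=n+1}^{n'}q_j.$$
For a coordinate $i$, equation (2) reads
$$\Theta_n^i=q_n\Theta_{n-1}^i-\gamma_n\eta_n^iM_n^i,\qquad\text{where } 0<\eta_n^i\le\bar\eta:=\frac1{(1-\alpha)\varepsilon}.$$
For a set $I$ of coordinates let
$$s_n^I=\max_{i\in I}\max\{|\Theta_n^i|,|M_n^i|,(V_n^i)^{1/2}\}.$$
Let $S_n^k$ be this quantity for the coordinates of neuron $k$. Let $S_n$ be this quantity for all *hidden* coordinates, that is, all except those of $c$.

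We say that a batch *has label $y$* if all its labels equal $y$. The letter $C$ denotes finite constants that may change from line to line. They do not depend on time, on the samples, or on the sequences $(\gamma_n)$ and $(J_n)$.

### 2.2 Boundedness, fading memory, and growth

The first bound in the next lemma is standard; cf. [19].

**Lemma 2.2.** *Let $\Gamma=[(1-\beta)(1-\alpha^2/\beta)]^{-1/2}$ and $R=\max\{\|\xi\|,\Gamma/\lambda\}$. Then $\eta_n^i|M_n^i|\le\Gamma$, $\|\Theta_n\|\le R$, and $S_n\le C$. Moreover, with the right-hand sides evaluated at time $n-1$,*
$$\begin{aligned}\|G_n^{a_k}\|&\le b_k^++C\|\psi\|\max_iw_{k,i}^+,&\qquad |G_n^{b_k}|&\le2\|a_k\|,\\ \|G_n^{w_k}\|&\le C\|a_k\|\|\psi\|,&\qquad\|G_n^\psi\|&\le C\max_k\|a_k\|\|w_k\|.\end{aligned}\tag{8}$$

*Proof.* The Cauchy–Schwarz inequality gives
$$|M_n^i|\le(1-\alpha)\Big(\sum_{j\ge0}(\alpha^2/\beta)^j\Big)^{1/2}\Big(\sum_{j=1}^n\beta^{n-j}(G_j^i)^2\Big)^{1/2}=(1-\alpha)\Gamma(V_n^i)^{1/2}.$$
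Hence $\eta_n^i|M_n^i|\le\Gamma$, and by induction $|\Theta_n^i|\le q_nR+\gamma_n\Gamma\le R$.

The estimates (8) follow from (5), (6), $h\ge0$, $\|r\|\le1$, and $\sum_y|r_y|\le2$. In particular the gradients are bounded, and so are $M_n$ and $V_n$. ∎

We fix a constant $H>0$ with $\|h(\psi,x)\|\le H$ for all $\|\psi\|\le R$ and all $x$. We also put $B=\bar\eta/\lambda$ and $\mu=\min\{\lambda,\log(1/\beta)/(2\bar\gamma)\}$.

**Lemma 2.3.** *For all $n\le n'$, all coordinates $i$, and $\sigma\in\{-1,1\}$,*
$$\sigma\Theta_{n'}^i\le\rho(n,n')\big[\sigma\Theta_n^i+B(\sigma M_n^i)^-\big]+B\max_{n<j\le n'}(\sigma G_j^i)^-,\tag{9}$$
$$s_{n'}^i\le C\Big(e^{-\mu t(n,n')}s_n^i+\max_{n<j\le n'}|G_j^i|\Big).\tag{10}$$
*Here an empty maximum is zero.*

*Proof.* Unrolling the recursion gives
$$\sigma\Theta_{n'}^i\le\rho(n,n')\sigma\Theta_n^i+\bar\eta\sum_{j=n+1}^{n'}\gamma_j\rho(j,n')(\sigma M_j^i)^-.$$
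Moreover, $(\sigma M_j^i)^-\le\alpha^{j-n}(\sigma M_n^i)^-+\max_{n<u\le n'}(\sigma G_u^i)^-$. Now (9) follows from
$$\sum_{j=n+1}^{n'}\lambda\gamma_j\rho(j,n')=1-\rho(n,n')\le1\qquad\text{and}\qquad\sum_{j>n}\frac{\gamma_j\alpha^{j-n}}{\rho(n,j)}\le\bar\gamma\sum_{j\ge1}\Big(\frac{2\alpha}{1+\alpha}\Big)^j\le\frac1\lambda.$$
For (10) combine (9) with the recursions (1) and the bounds
$$\alpha^{n'-n}\le\rho(n,n')\le e^{-\mu t(n,n')},\qquad\beta^{(n'-n)/2}\le e^{-\mu t(n,n')}.\qquad∎$$

**Lemma 2.4.** *For $n\le n'$ we have $S_{n'}^k\le Ce^{Ct(n,n')}S_n^k$ and $S_{n'}\le Ce^{Ct(n,n')}S_n$.*

*Proof.* Let $I$ consist of the coordinates of neuron $k$, or of all hidden coordinates. In both cases (8) gives $\max_{i\in I}|G_j^i|\le C\max_{i\in I}|\Theta_{j-1}^i|$.

Let $u_j$ be the maximum of $s_n^I$ and of all $|\Theta_v^i|$ with $i\in I$ and $n\le v\le j$. For $i\in I$ and $j>n$, both $|M_j^i|$ and $(V_j^i)^{1/2}$ are at most $Cu_{j-1}$. Hence $u_j\le(1+C\gamma_j)u_{j-1}$, and the claim follows. ∎

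## 3 Recurrent collapse for general architectures

In this section we show that suitable labels alone drive $S_n$ close to zero. The key observation is that every neuron has a class whose samples cannot push its incoming parameters upwards. This is the class with the smallest outgoing weight. No wrongly labelled sample is needed.

### 3.1 Steering by the order of the classes

**Lemma 3.1.** *Let $n\le n'$. Suppose that for each $j\in(n,n']$ batch $j$ has a label that minimizes $y\mapsto a_{k,y}(j-1)$. Then $S_{n'}^k\le Ce^{-\mu t(n,n')/3}$.*

*Proof.* By Lemma 2.2 we may assume that $u=t(n,n')/3-\bar\gamma$ is positive. Choose $n\le n_1\le n_2\le n'$ such that $t(n,n_1)$, $t(n_1,n_2)$, and $t(n_2,n')$ are all at least $u$.

For each sample in these batches, with $p$ the vector of predicted probabilities,
$$\langle r,a_k\rangle=\langle p,a_k\rangle-\min_ya_{k,y}\ge0.$$
Since $h\ge0$, the gradients of $b_k$ and $w_k$ are therefore nonnegative. We now apply Lemma 2.3 three times.

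First, by (9), the positive parts of $b_k$ and $w_k$ are at most $Ce^{-\mu u}$ on $[n_1,n']$. By (8), $\|G_j^{a_k}\|\le Ce^{-\mu u}$ for $j\in(n_1,n']$.

Second, (10) gives $s_j^{a_k}\le Ce^{-\mu u}$ on $[n_2,n']$. By (8), the gradients of $b_k$ and $w_k$ are at most $Ce^{-\mu u}$ on $(n_2,n']$.

Third, (10) gives the same bound for $s_{n'}^{b_k}$ and $s_{n'}^{w_k}$. ∎

Different neurons may require different labels. We treat them one after another, making each so small that it cannot recover while the others are treated.

**Proposition 3.2.** *For every $\delta>0$ there is $T>0$, independent of $(\gamma_n)$ and $(J_n)$, with the following property. Let $n\in\mathbb N_0$, and let $n'$ be the first index with $t(n,n')\ge T$, assuming that it exists. Then*
$$\mathbb P(S_{n'}\le\delta\mid\mathcal F_n)\ge\pi^{J_{n+1}+\dots+J_{n'}}.$$

*Proof.* Let $T=T_1+\dots+T_{l+1}$, with positive $T_k$ to be chosen. Let $n_0=n$, and let $n_k$ be the first index with $t(n,n_k)\ge T_1+\dots+T_k$.

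For $k\le l$ and $j\in(n_{k-1},n_k]$, require batch $j$ to have the smallest label that minimizes $a_{k,y}(j-1)$. This label is $\mathcal F_{j-1}$-measurable. By (7), all requirements are met with conditional probability at least $\pi^{J_{n+1}+\dots+J_{n'}}$.

On this event Lemmas 3.1 and 2.4 give, for $k\le l$,
$$\max_{n_k\le j\le n'}S_j^k\le C\exp\big(C(T_{k+1}+\dots+T_{l+1})-\mu T_k/3\big).$$
Furthermore, (8) and (10) give
$$s_{n'}^\psi\le Ce^{-\mu T_{l+1}}+C\max_k\max_{n_l\le j\le n'}S_j^k.$$
Choosing $T_{l+1},T_l,\dots,T_1$ sufficiently large, in this order, yields $S_{n'}\le\delta$. ∎

### 3.2 Almost sure returns to the origin

**Proposition 3.3.**

*(i) If (3) holds, then almost surely $\liminf_nS_n=0$.*

*(ii) For every $\delta>0$ there is $C_\delta$ such that, for all constant sequences $\gamma_n=\gamma$ and $J_n=J$, the first $n$ with $S_n\le\delta$ has expectation at most $\exp(C_\delta J/\gamma)$.*

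*Proof.* Fix $\delta$ and take $T$ from Proposition 3.2. Let $n_0=0$, and let $n_i$ be the first index with $t(n_{i-1},n_i)\ge T$. Then $t(n_{i-1},n_i)\le T+\bar\gamma$, so
$$\mathbb P(S_{n_i}\le\delta\mid\mathcal F_{n_{i-1}})\ge p_i:=\pi^{(T+\bar\gamma)\max_{j\le n_i}J_j/\gamma_j}.$$

Under (3) we have $\gamma_n\ge1/\log n$ for large $n$, and hence $t(0,n)\ge\sqrt n$ for large $n$. Thus all $n_i$ are finite, and $\sqrt{n_i}\le i(T+\bar\gamma)$ for large $i$. Condition (3) also gives $p_i\ge n_i^{-1/2}$ for large $i$. Therefore $\sum_ip_i=\infty$. By the conditional Borel–Cantelli lemma, $S_{n_i}\le\delta$ infinitely often. Letting $\delta$ tend to zero along a sequence proves (i).

For constant sequences each block has at most $(T+\bar\gamma)/\gamma$ steps. It succeeds with conditional probability at least $\pi^{(T+\bar\gamma)J/\gamma}$. This proves (ii). ∎

## 4 Permanent collapse for general architectures

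A small network can grow back, because $b_k$ and $a_k$ amplify each other. In this section we show that every such attempt gives the data a chance to switch the neuron off forever. There are only $l$ neurons, so attempts must eventually become rare, and weight decay then prevails.

Throughout the section we assume (4). Then $\gamma_*=\inf_n\gamma_n>0$, and constants may now depend on $\gamma_*$. Put $q=e^{-\mu\gamma_*}<1$, so that $q_n\le q$ and $e^{-\mu t(n,n+j)}\le q^j$. By Lemma 2.4 there is $\Lambda\ge1$ with $S_{n+1}\le\Lambda S_n$ for all $n$. Fix $\gamma_-$ with
$$\varepsilon K\frac{1+\alpha}{1-\alpha}<\gamma_-<\liminf_n\gamma_n.\tag{11}$$

### 4.1 Dead and exposed neurons

**Definition 4.1.** Neuron $k$ is *dead* at time $n$ if
$$M_n^{b_k}\ge0\qquad\text{and}\qquad b_k(n)+H\sum_{i=1}^m\big(|w_{k,i}(n)|+B|M_n^{w_{k,i}}|\big)<0.$$
For $\kappa\in(0,1]$, it is *$\kappa$-exposed* at time $n$ if $b_k(n)>\kappa S_n$ and $M_n^{b_k}\le0$.

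**Lemma 4.2.** *If neuron $k$ is dead at time $n$, then at all times $j\ge n$ we have $b_k(j)<0$, and $z_k<0$ for every input.*

*Proof.* Let $j\ge n$, and suppose that the gradients of $b_k$ and $w_k$ vanish on $(n,j]$. By (9),
$$b_k(j)\le\rho(n,j)b_k(n),\qquad|w_{k,i}(j)|\le\rho(n,j)\big(|w_{k,i}(n)|+B|M_n^{w_{k,i}}|\big).$$
Hence $b_k(j)+H\sum_i|w_{k,i}(j)|<0$. This proves the claim at time $j$, and it shows that the gradients also vanish in step $j+1$. Induction completes the proof. ∎

**Lemma 4.3.** *There are $N\in\mathbb N$, $\kappa\in(0,1]$, and $\delta_1>0$ with the following property. If $S_n\le\delta_1$ and no neuron is $\kappa$-exposed at any time in $(n,n+N]$, then $S_{n+N}\le S_n/2$.*

*Proof.* For $u\in\mathbb N$ put $N=3u$, $\kappa=q^u\Lambda^{-N}$, and $\delta_1=q^u\Lambda^{-2N}$. The constants below do not depend on $u$.

For $j\in[n,n+N]$ we have $S_j\le\Lambda^NS_n$. Therefore $\kappa S_j\le q^uS_n$ and $S_j^2\le q^uS_n$.

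Let $j\in(n,n+N]$. Since neuron $k$ is not exposed, either $b_k(j)\le\kappa S_j$ or $M_j^{b_k}>0$. In the second case $b_k(j)^+\le q\,b_k(j-1)^+$. By induction, $b_k(j)^+\le(q^{j-n}+q^u)S_n$. With (8) we obtain
$$\|G_j^{w_k}\|+\|G_j^\psi\|\le Cq^uS_n,\qquad\|G_j^{a_k}\|\le C(q^{j-1-n}+q^u)S_n.$$

Apply (10) from time $n$. This gives $s_{n+N}^{w_k}+s_{n+N}^\psi\le Cq^uS_n$. It also gives $s_j^{a_k}\le CS_n$ on $[n,n+N]$, and then, by (8), $s_j^{b_k}\le CS_n$ on this interval.

Next apply (10) from time $n+u$. This gives $s_j^{a_k}\le Cq^uS_n$ on $[n+2u,n+N]$.

Finally, (8) and (10) from time $n+2u$ give $s_{n+N}^{b_k}\le Cq^uS_n$. Thus $S_{n+N}\le Cq^uS_n$, and it remains to take $u$ large. ∎

### 4.2 Switching off an exposed neuron

Near the origin, the second moments of the hidden coordinates are negligible compared with $\varepsilon^2$. AdamW then acts on these coordinates as a momentum method with step size $\gamma_n/\varepsilon$. We first study the resulting limit system for one active neuron.

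Its data are a sequence $(\gamma_j)\in[\gamma_-,\bar\gamma]^{\mathbb N}$ and initial values $b_0>0$, $U_0\ge0$, $a_0,Q_0,c_0,\hat m_0\in\mathbb R^K$, and $\hat v_0\in[0,\infty)^K$. In this system the first subscript denotes time. Put $q_j=1-\lambda\gamma_j$ and $\rho_j=q_1\cdots q_j$. Given labels $y_1,y_2,\dots$, let $p_j=\operatorname{softmax}(c_{j-1})$, $r_j=p_j-e_{y_j}$, and
$$\begin{aligned}
U_j&=\alpha U_{j-1}-(1-\alpha)\langle r_j,a_{j-1}\rangle,&\qquad b_j&=q_jb_{j-1}+\gamma_jU_j/\varepsilon,\\
Q_j&=\alpha Q_{j-1}-(1-\alpha)b_{j-1}r_j,&a_j&=q_ja_{j-1}+\gamma_jQ_j/\varepsilon,\\
\hat m_j&=\alpha\hat m_{j-1}+(1-\alpha)r_j,&\hat v_j&=\beta\hat v_{j-1}+(1-\beta)r_j^2,\\
c_j&=q_jc_{j-1}-\gamma_j\hat m_j/(\varepsilon+\hat v_j^{1/2}).
\end{aligned}\tag{12}$$

The next lemma first amplifies the neuron with its preferred class. One batch of its least preferred class then throws the bias far below zero.

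**Lemma 4.4.** *For all such data and every $A>0$ there are $u\in\mathbb N$ and labels $y_1,\dots,y_u$ for which*
$$b_0,\dots,b_{u-1}>0,\qquad U_u<0,\qquad b_u<-A\rho_u.$$

*Proof.* In this proof constants may depend on the data of the system. We repeatedly use the following consequence of $\sum_j\alpha^j/\rho_j<\infty$.

$(*)$ If $x_j=q_jx_{j-1}+\chi_jP_j$ with $0\le\chi_j\le\bar\gamma/\varepsilon$, and if $P_j\le\alpha P_{j-1}$ for all large $j$, then $x_j\le C\rho_j$.

*Step 1: following the preferred class.* Choose $y_j$ to maximize $y\mapsto a_{j-1,y}$, keeping $y_j=y_{j-1}$ whenever possible. Then $\langle r_j,a_{j-1}\rangle\le0$. Hence, for all $j\ge1$,
$$U_j\ge0,\qquad b_j\ge\rho_jb_0>0,\qquad U_j\le\varepsilon b_j/\gamma_-.\tag{13}$$

We show that the label changes only finitely often. If $y_{j+1}\ne y_j$, then $a_{j,y_{j+1}}>a_{j,y_j}$, whereas $a_{j-1,y_{j+1}}\le a_{j-1,y_j}$. Therefore
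$$Q_{j,y_{j+1}}>Q_{j,y_j}.\tag{14}$$
We claim that $Q_{j,y}\le Q_{j,y_j}$ for all $y\in\{y_1,\dots,y_j\}$. This is trivial for $j=1$. If it holds for $j$, then by (14) we have $Q_{j,y}\le Q_{j,y_{j+1}}$ for all $y\in\{y_1,\dots,y_{j+1}\}$. The vector $Q_{j+1}-\alpha Q_j$ is positive in coordinate $y_{j+1}$ and negative in all others. So the claim holds for $j+1$.

By the claim and (14), every change introduces a label that has not been used before. After renaming the classes, there is thus $j_0$ with $y_j=1$ for all $j>j_0$.

*Step 2: amplification.* For $j>j_0$ we have $r_{j,1}<0$, and $r_{j,y}>0$ for $y\ne1$. By $(*)$,
$$-c_{j,1}\le C\rho_j,\qquad c_{j,y}\le C\rho_j,\qquad a_{j,y}\le C\rho_j\qquad(y\ne1).$$
Since $\rho_j\to0$, it follows that $\liminf_jp_{j,1}\ge1/K$.

The sequence $(\hat m_j)$ is bounded, and hence so is $(c_j)$. Thus $1-p_{j,1}\ge\varphi$ for some $\varphi>0$ and all $j$. With (13) this gives
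$$Q_{j,1}\ge\alpha^{j-j_0}Q_{j_0,1}+(1-\alpha)\varphi b_0\rho_{j-1}\qquad(j>j_0).$$
The increments of $a_{j,1}/\rho_j$ equal $\gamma_jQ_{j,1}/(\varepsilon\rho_j)$, so $a_{j,1}/\rho_j\to\infty$. For $d_j=a_{j,1}-\min_ya_{j,y}$ we conclude that
$$a_{j,1}\le d_j+C\rho_j\qquad\text{and}\qquad d_j/\rho_j\to\infty.\tag{15}$$

*Step 3: we have $\limsup_jd_j/b_j\ge1$.* Otherwise there is $\chi<1$ with $d_j\le\chi b_j$ for all large $j$. For large $j$ we then have
$$-\langle r_j,a_{j-1}\rangle=\sum_{y\ne1}p_{j,y}(a_{j-1,1}-a_{j-1,y})\le(1-p_{j,1})b_{j-1}=-b_{j-1}r_{j,1}.$$
Hence $U_j-Q_{j,1}\le\alpha(U_{j-1}-Q_{j-1,1})$, and $(*)$ gives $b_j\le a_{j,1}+C\rho_j$. By (15), $d_j\le\chi(d_j+C\rho_j)$ for large $j$. This contradicts $d_j/\rho_j\to\infty$.

*Step 4: the last batch.* Replace $y_{j+1}$ by a minimizer of $y\mapsto a_{j,y}$. Denote the resulting values of $U_{j+1}$ and $b_{j+1}$ by $U'$ and $b'$. The vector $p_{j+1}$ is unchanged, and now $\langle r_{j+1},a_j\rangle\ge p_{j+1,1}d_j$.

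By Step 3 we can let $j\to\infty$ along a subsequence on which $b_j\le(1+o(1))d_j$. Then (13) and Step 2 give
$$\frac{\gamma_-}{\varepsilon}U'\le\alpha b_j-\frac{\gamma_-(1-\alpha)}\varepsilon p_{j+1,1}d_j\le\Big(\alpha-\frac{\gamma_-(1-\alpha)}{\varepsilon K}+o(1)\Big)d_j.$$
By (11), $U'<0$ for large $j$ in the subsequence. Consequently
$$b'\le b_j+\frac{\gamma_-}\varepsilon U'\le\Big(1+\alpha-\frac{\gamma_-(1-\alpha)}{\varepsilon K}+o(1)\Big)d_j.$$
By (11) and (15), $b'/\rho_{j+1}\to-\infty$ along the subsequence. Take $u=j+1$ with $j$ sufficiently large. ∎

**Proposition 4.5.** *For every $\kappa\in(0,1]$ there are $N',n_0\in\mathbb N$ and $\delta_2>0$ with the following property. Let $n\ge n_0$. On the event that $S_n\le\delta_2$ and neuron $k$ is $\kappa$-exposed at time $n$,*
$$\mathbb P\big(\text{neuron $k$ is dead at some time in }(n,n+N']\;\big|\;\mathcal F_n\big)\ge\pi^{J_{n+1}+\dots+J_{n+N'}}.$$

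*Proof.* On this event $S_n>0$. For large $n$ the normalized data
$$\zeta_n=\Big(\frac{b_k(n)}{S_n},\frac{-M_n^{b_k}}{S_n},\frac{a_k(n)}{S_n},\frac{-M_n^{a_k}}{S_n},c(n),M_n^c,V_n^c,(\gamma_{n+j})_{j\ge1}\Big)$$
lie in the compact product space
$$\mathcal K=[\kappa,1]\times[0,1]\times[-1,1]^{2K}\times[-R,R]^K\times[-1,1]^K\times[0,1]^K\times[\gamma_-,\bar\gamma]^{\mathbb N}.$$
Fix $\zeta\in\mathcal K$, and regard it as data for (12). Apply Lemma 4.4 with $A=Hm(1+2B)$ to obtain labels $y_1,\dots,y_u$.

Suppose that batches $n+1,\dots,n+u$ have these labels. During these steps $S_j\le\Lambda^uS_n$. By (5), uniformly in the inputs,
$$z_k=b_k+O(S_n^2),\qquad\mathcal N^{\Theta_j}(x)=c+O(S_n^2),\qquad G_j^{w_k}=O(S_n^2).$$
As $n\to\infty$ and $S_n\to0$, the bias corrections in (2) tend to $1$, and $\eta_j^i\to1/\varepsilon$ for all hidden coordinates $i$. As long as $b_k/S_n$ stays bounded away from zero and positive, the normalized variables therefore obey (12) up to errors that tend to zero uniformly in the inputs.

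The recursion (12) is continuous in its data, and $b_0,\dots,b_{u-1}>0$. Induction over the $u$ steps thus gives
$$b_k(n+u)/S_n\to b_u<-A\rho_u,\qquad -M_{n+u}^{b_k}/S_n\to U_u<0$$
as $n\to\infty$, $S_n\to0$, and $\zeta_n\to\zeta$, uniformly in the inputs. Moreover, (9), (1), and $\alpha^u\le\rho(n,n+u)$ yield
$$H\sum_{i=1}^m\big(|w_{k,i}(n+u)|+B|M_{n+u}^{w_{k,i}}|\big)\le A\rho(n,n+u)S_n+O(S_n^2).$$
Hence $\zeta$ has an open neighbourhood $O_\zeta$ with the following property. If $\zeta_n\in O_\zeta$, $n$ is large enough, and $S_n$ is small enough, then the labels $y_1,\dots,y_u$ make neuron $k$ dead at time $n+u$, whatever the inputs are.

Cover $\mathcal K$ by finitely many of these neighbourhoods. This gives uniform values of $N'$, $n_0$, and $\delta_2$. Choosing the first neighbourhood that contains $\zeta_n$ gives an $\mathcal F_n$-measurable choice of labels. The claim now follows from (7). ∎

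### 4.3 Almost sure exponential collapse

We need a standard quantitative form of the conditional Borel–Cantelli lemma.

**Lemma 4.6.** *Let $N_*\in\mathbb N$, and let $(\pi_n)$ be positive and non-increasing. Let $E_n\in\mathcal F_n$ and $A_n\in\mathcal F_{n+N_*}$ satisfy $\mathbb P(A_n\mid\mathcal F_n)\ge\pi_n\mathbf 1_{E_n}$. Then there is an almost surely finite $Z$ such that for all $n$,*
$$\pi_n\sum_{j\le n}\mathbf 1_{E_j}\le Z+2\sum_{j\le n}\mathbf 1_{A_j}.$$

*Proof.* We have
$$\mathbb E[e^{-\mathbf 1_{A_j}}\mid\mathcal F_j]=1-(1-e^{-1})\mathbb P(A_j\mid\mathcal F_j)\le\exp(-\pi_j\mathbf 1_{E_j}/2).$$
Along each residue class modulo $N_*$, the partial products of $\exp(\pi_j\mathbf 1_{E_j}/2-\mathbf 1_{A_j})$ therefore form a nonnegative supermartingale. They are thus almost surely bounded. Take logarithms, sum over the residue classes, and use $\pi_j\ge\pi_n$ for $j\le n$. ∎

**Theorem 4.7.** *Assume Setting 2.1, (3), and (4). Then there is a deterministic $\nu>0$ such that almost surely*
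$$\limsup_{n\to\infty}\frac1n\log S_n\le-\nu.$$

*Proof.* Take $N,\kappa,\delta_1$ from Lemma 4.3, and then $N',n_0,\delta_2$ from Proposition 4.5. Let $\delta=\min\{\delta_1,\delta_2\Lambda^{-N}\}$, and take $T$ from Proposition 3.2 for this $\delta$. Put
$$N_*=\max\{N',\lceil T/\gamma_*\rceil\},\qquad\pi_n=\pi^{N_*\max_{j\le n+N_*}J_j}.$$
By (3) and $\gamma_n\le\bar\gamma$, we have $1/\pi_n=n^{o(1)}$.

*Step 1: exposures near the origin are rare.* Let $E_n$ be the event that $n\ge n_0$, $S_n\le\delta_2$, and some neuron is $\kappa$-exposed at time $n$. Let $A_n$ be the event that some neuron $k$ has $b_k(n)>0$ and is dead at a time in $(n,n+N_*]$.

By Lemma 4.2, such an $n$ is one of the $N_*$ indices that precede the first time at which $k$ is dead. Hence $\sum_n\mathbf 1_{A_n}\le lN_*$. Proposition 4.5 and Lemma 4.6 give, almost surely,
$$\sum_{j\le n}\mathbf 1_{E_j}\le n^{o(1)}.\tag{16}$$

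*Step 2: a decomposition of time.* Define stopping times by $\tau_0=n_0$ and the following rule.

- If $S_{\tau_i}\le\delta$, let $\tau_{i+1}=\tau_i+N$. Call this stage a *block*.
- If $S_{\tau_i}>\delta$, let $\tau_{i+1}$ be the first later time with $S\le\delta$. Call this stage an *excursion*. It is finite almost surely by Proposition 3.3.

Call a block *bad* if $E_j$ occurs for some $j\in(\tau_i,\tau_{i+1}]$, and *good* otherwise. During any block $S_j\le\Lambda^N\delta\le\delta_2$. So no neuron is exposed in a good block, and by Lemma 4.3 a good block at least halves $S$. A bad block multiplies $S$ by at most $\Lambda^N$. At the end of an excursion, $S$ is smaller than at its start.

Every excursion, except possibly one at $\tau_0$, directly follows a bad block. By (16), the number of bad blocks completed by time $n$ and the number of excursions begun by time $n$ are both at most $n^{o(1)}$.

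*Step 3: excursions take little time.* Let $E_n'\in\mathcal F_n$ be the event that $n\in[\tau_i,\tau_{i+1})$ for an excursion. Let $A_n'$ be the event that, in addition, this excursion ends by time $n+N_*$. Proposition 3.2 gives $\mathbb P(A_n'\mid\mathcal F_n)\ge\pi_n\mathbf 1_{E_n'}$.

Each excursion accounts for at most $N_*$ of the events $A_n'$. By Lemma 4.6, the total time spent in excursions up to time $n$ is almost surely at most $n^{o(1)}$.

*Step 4: conclusion.* By Steps 2 and 3, the number of good blocks completed by time $\tau_i$ is $\tau_i/N-o(\tau_i)$, and the number of bad blocks is $o(\tau_i)$. Therefore
$$S_{\tau_i}\le2^{-\tau_i/N+o(\tau_i)}.$$
In particular, all late stages are blocks, and within them $S_j\le\Lambda^NS_{\tau_i}$. The claim follows with $\nu=(\log2)/N$. ∎

## 5 Collapse and survival for specific ANNs

In this section we derive Theorem 1.1 from the general results. We then construct the two examples that show the sharpness of its assumptions.

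### 5.1 Fully connected deep ANNs

*Proof of Theorem 1.1.* Let $\mathcal X$ be a closed ball containing the inputs. Let $\psi=(W_1,B_1,\dots,W_{L-2},B_{L-2})$, and let $h$ be the vector of activations of hidden layer $L-2$. Let $D$ be its transposed backpropagation Jacobian. Let $w_k$ be the $k$-th row of $W_{L-1}$, let $b_k$ be the $k$-th entry of $B_{L-1}$, let $a_k$ be the $k$-th column of $W_L$, and let $c=B_L$.

We have $h=(B_{L-2}+W_{L-2}\phi)^+$, where $\phi$ is the input of that layer. Both $\phi$ and $D$ are bounded on bounded parameter sets. Hence $h\ge0$ and (5) holds. The gradient $g$ is given by (6), and (7) holds for the natural filtration with $\pi=\min_y\mathbb P(Y_{1,1}=y)$.

Since $\|\Theta_n^\circ\|\le S_n$, Proposition 3.3 and Theorem 4.7 give the statements about the parameters.

Finally, $\sup_{x\in\mathcal X}\|\mathcal N^{\Theta_n}(x)-c(n)\|\le CS_n^2$. The loss is Lipschitz continuous in the logits, and every constant vector of logits has risk at least $\mathcal H$. Thus $\mathcal R(\Theta_n)\ge\mathcal H-CS_n^2$, which gives the statements about the risk. ∎

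The same proof applies to any network whose last two hidden layers are fully connected ReLU layers. It suffices that the part below them has outputs and backpropagated derivatives that are bounded on bounded parameter sets, uniformly over the inputs. That part may contain convolutions, residual connections, or attention. Independent random initializations are covered by conditioning.

### 5.2 Survival above the logarithmic threshold

*Proof of Theorem 1.2.* For $k\in\{1,2\}$ write $k'=3-k$, and let $\sigma_1=1$ and $\sigma_2=-1$. We parametrize the network by
$$h_k=(\sigma_ku_kx+\tilde b_k)^+,\qquad z_k=w_{kk}h_k+w_{kk'}h_{k'}+b_k,\qquad a_k=A_k(e_k-e_{k'}).$$
Initially $u_k=w_{kk}=A_k=1$, and all biases and cross weights $w_{kk'}$ vanish. The form of $a_k$ is preserved, because $r_1=-r_2$ and the update (1)–(2) is odd in each coordinate. We identify $A_k$ with the coordinate $a_{k,k}$.

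By Lemma 2.2, all parameters are bounded by $R=\max\{1,\Gamma/\lambda\}$. Step $n$ changes each of them by at most $v\gamma_n$, where $v=2\lambda R$. Neither $R$ nor $v$ depends on $\bar x$ or $\varepsilon$.

*Step 1: regular states.* Put $P_k=\bar xu_kw_{kk}A_k$ and $P_*=20R^3$. Call $u_k,w_{kk},A_k$ the *factors* of $P_k$. Call a parameter *regular* if, for both $k$, the factors are positive, $P_k\ge P_*$, and $w_{kk'}\le0$.

At a regular parameter we have $\bar xu_k\ge20R$ and $\bar xu_kw_{kk}\ge20R^2$. At the data point of class $k$ it follows that
$$h_k\in[\tfrac12,2]\,\bar xu_k,\qquad h_{k'}=0,\qquad z_k\in[\tfrac12,2]\,\bar xu_kw_{kk},\qquad z_{k'}\le R.$$
The difference between the correct and the other logit therefore lies in $[P_k-4R^2,\,4P_k+2R]$. In particular it is at least $1$. We have $r=\varrho(e_{k'}-e_k)$ with $(1+e^{4P_k+2R})^{-1}\le\varrho\le1$, and
$$-g^{A_k}=\varrho z_k,\qquad-g^{w_{kk}}=2\varrho A_kh_k,\qquad-g^{u_k}=2\varrho\bar x\big(A_kw_{kk}+\mathbf 1_{\{z_{k'}>0\}}A_{k'}|w_{k'k}|\big).$$
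If $z_{k'}>0$, then $|w_{k'k}|h_k\le R$, and hence $\bar x|w_{k'k}|\le2R/u_k$. For each factor $f$ of $P_k$ we thus obtain
$$\frac{\varrho P_k}{2f}\le-g^f\le\frac{4P_k}f\quad\text{for class }k,\qquad0\le g^f\le R\quad\text{for class }k'.\tag{17}$$
The second statement holds because, at the point of class $k'$, neuron $k$ of the first layer is inactive and $z_k\le R$.

In both cases $|g^f|\le4P_k/f\le4\bar xR^2$. The gradients of the cross weights are nonnegative. So the cross weights remain nonpositive as long as all previous iterates are regular.

*Step 2: choice of constants.* Let
$$\varrho_*=(1+e^{16P_*+2R})^{-1},\qquad c_0=(1-\alpha)(1-\beta)^{1/2}\varrho_*/380,\qquad f_*=\min\Big\{1,\frac{(1-\alpha)\varrho_*P_*}{90R},\frac{c_0}{2\lambda}\Big\},$$
$$\bar x=3P_*\Big(\frac{32v}{c_0f_*}\Big)^3,\qquad t_*=\frac1{100v\bar x},\qquad\omega=\frac{c_0}{4(c_0+v)}.$$
Choose $n_*\in\mathbb N$ with $4\bar xR^2\beta^{n_*/2}\le1$. Then choose $\mathfrak c>0$ such that
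$$\mathfrak c\le\min\{\bar\gamma,\ \omega t_*/n_*,\ \omega t_*/32\}\qquad\text{and}\qquad8e^{-1/(16\mathfrak c)}\le\omega.$$

Divide the steps into consecutive *windows*, closing a window as soon as its learning rates sum to at least $t_*$. This sum is then at most $2t_*$. Call a step *balanced* if each class makes up at least a quarter of its batch. Call a completed window *typical* if the learning rates of its unbalanced steps sum to at most $\omega t_*$.

*Step 3: typical windows preserve regularity.* Suppose that all iterates up to the start of a window are regular, and that $P_1,P_2\ge2P_*$ at its start. This holds for the first window.

Each factor starts at a value of at least $1/\bar x$, and it changes by at most $2vt_*=1/(50\bar x)$. So it changes by at most two percent, and all iterates in the window are regular. We show that $P_k\ge2P_*$ holds again at the end if the window is typical.

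This is clear if $P_k\ge3P_*$ at the start. Otherwise $P_*\le P_k\le4P_*$ throughout the window, and $\varrho\ge\varrho_*$ for class $k$. Consider a factor whose starting value $f_0$ is at most $f_*$. Let $n$ be a balanced step that is not among the first $n_*$ steps of the window. By (17),
$$-M_n^f\ge\frac{(1-\alpha)\varrho_*P_*}{9f_0}-R\ge\frac{(1-\alpha)\varrho_*P_*}{10f_0},\qquad(V_n^f)^{1/2}\le1+\frac{17P_*}{f_0}.$$
Since $\varepsilon\le1$, we get $\eta_n^f\ge(1-\beta)^{1/2}f_0/(19P_*)$. This step therefore increases the factor by at least $\gamma_n(2c_0-2\lambda f_0)\ge c_0\gamma_n$.

The learning rates of the remaining steps sum to at most $2\omega t_*$. Over the whole window the factor thus increases by at least
$$c_0t_*-2\omega t_*(c_0+v)=c_0t_*/2,$$
and its logarithm increases by at least $c_0t_*/(4f_0)$.

The smallest factor satisfies $f_0\le(3P_*/\bar x)^{1/3}=c_0f_*/(32v)\le f_*$. Its logarithm therefore gains at least $8vt_*/f_*$. A factor starting above $f_*$ loses at most $4vt_*/f_*$ in its logarithm, and there are at most two such factors. Hence $P_k$ does not decrease over the window.

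By induction, $\tau\le N$ is possible only if some window completed by time $N$ is not typical.

*Step 4: probability estimates.* By Hoeffding's inequality, step $n$ is unbalanced with probability at most $2e^{-J_n/8}$. For a completed window $I$ let $\vartheta=\min_{n\in I}J_n/(16\gamma_n)$. For $n\in I$,
$$\mathbb E\big[\exp(\vartheta\gamma_n\mathbf 1_{\{n\text{ unbalanced}\}})\big]\le1+2e^{-J_n/8}\vartheta\gamma_ne^{J_n/16}\le\exp(\vartheta\gamma_n\omega/4).$$
Independence and Markov's inequality give
$$\mathbb P(I\text{ is not typical})\le e^{-\vartheta\omega t_*/2}\le\sum_{n\in I}e^{-\mathfrak cJ_n/\gamma_n}.$$
A union bound proves (i).

For constant sequences, (i) yields
$$\mathbb E[\tau]\ge\sum_{N\ge0}\big(1-Ne^{-\mathfrak cJ/\gamma}\big)^+\ge\tfrac12e^{\mathfrak cJ/\gamma}.$$
If $S_n$ is sufficiently small, then the two values of $\mathcal N_1^{\Theta_n}-\mathcal N_2^{\Theta_n}$ at $\pm\bar x$ differ by less than $2$, and so $\tau\le n$. Proposition 3.3(ii) now gives the upper bound in (ii). ∎

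### 5.3 ANNs with one hidden layer

**Proposition 5.1.** *Let $\alpha,\beta,\varepsilon,\lambda$ be as in Theorem 1.1, let $J_n=1$, and let $\gamma_n=\gamma\in(0,\bar\gamma]$. For the architecture $(l_0,l_1,l_2)=(1,1,2)$ there are a two-point data distribution containing both classes and an initial value such that, almost surely, $\Theta_n^\circ$ does not converge to zero.*

*Proof.* Let $R=\max\{1,\Gamma/\lambda\}$, $\varrho_*=(1+e^{2R+1})^{-1}$, and
$$\bar x=\max\Big\{2,\frac{8\varepsilon}{\gamma(1-\alpha)\varrho_*}\Big\}.$$
Use the uniform distribution on $\{(\bar x,1),(-\bar x,2)\}$ and the network $c+(ux+b)^+A(e_1-e_2)$, started at $u=A=1$, $b=0$, $c=0$. As in Lemma 2.2, all parameters are bounded by $R$.

We claim that $u>0$, $A>0$, and $0\le b\le u$ at all times. As long as this holds, the neuron is active only at $\bar x$. Hence $G^u=\bar xG^b\le0$ and $G^A\le0$, so that $M^u=\bar xM^b$ and $V^u=\bar x^2V^b$. The adaptive increments of $u$, $b$, and $A$ are therefore nonnegative, and that of $u$ is at least that of $b$. The claim follows by induction.

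Suppose that $(u,b,A)\to0$. Then the second moments of these coordinates tend to zero. For large $n$ we thus have $\eta_n^u,\eta_n^A\ge1/(2\varepsilon)$, and the predicted probability of class $2$ at $\bar x$ is at least $\varrho_*$.

By the choice of $\bar x$, every late step with label $1$ gives $u(n)\ge4A(n-1)$ and $A(n)\ge4u(n-1)$. It multiplies $uA$ by at least $16$. Every other step multiplies $uA$ by at least $(1-\lambda\gamma)^2\ge1/4$. Almost surely the label $1$ has asymptotic frequency $1/2$, and then $uA\to\infty$. This is a contradiction. ∎
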